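\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Iterated Tikhonov regularization with Gauss--Laguerre quadrature]{Iterated Tikhonov regularization with Gauss--Laguerre quadrature: upper and lower bounds for Laplace inversion of exponential sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Laplace transform equation, discretized by the $n$-point Gauss--Laguerre rule and collocated at its nodes. The solution is a finite sum of decaying exponentials with $x(0)\ne0$, and norms and adjoints are those of the quadrature rule. For exact data, the iterated fractional weighted Tikhonov method with $\alpha=n^{-1/2}$ has error $O(n^{-1/4})$, and no monotone filter improves this by more than a power of $\log n$. For the same $\alpha$, the largest nodal error grows like $n^{1/4}$, up to logarithms. Keeping only the $O(\sqrt n)$ equations whose nodes lie below a fixed, sufficiently large bound allows the error $O(e^{-c\sqrt n})$.
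\end{abstract}

\maketitle

\section{Introduction}
Many measurements record only averages of the quantity of interest, and recovering that quantity means solving a Fredholm integral equation of the first kind. Inversion of the Laplace transform from real data is a basic, severely ill-posed example \cite{ES}. A computation for such a problem involves two approximations, a regularization and a discretization, and its accuracy depends on how they interact.

Many refinements of Tikhonov regularization are available. Klann and Ramlau \cite{KR} introduced fractional filters, and Huckle and Sedlacek \cite{HS} used penalties that depend on the operator. Bianchi et al.\ \cite{BBDS,BD} analyzed iterated forms of both. Pang and Wang \cite{PW} combined the two ideas in one iteration, with $m$ steps, a fractional exponent $r$ and a weight exponent $l$. They tested it on the Laplace transform equation with solution $e^{-t/2}$, using the Gauss--Laguerre rule with $n=16$ and $n=32$ points. For the classical filter they observed that the error depends strongly on $n$ when $\alpha$ is small, even without noise. Their theorems concern the undiscretized equation.

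Gauss--Laguerre discretizations of this equation were studied numerically by Varah \cite{V}, and were recently applied to spectral densities by Aliberti et al.\ \cite{ADDG}. Convergence results are known for other discretizations. Ang, Lund and Stenger \cite{ALS} used Sinc methods, Cunha and Viloche \cite{CV} combined iterated regularization with a Laguerre basis, and Indratno and Ramm \cite{IR} treated compactly supported solutions by a quadrature method. We know of no convergence rate, and no lower bound, for the scheme of \cite{PW}.

We therefore ask how fast this scheme converges as $n\to\infty$, and whether $m$, $r$ or $l$ can accelerate it. We answer this for finite exponential sums with $x(0)\ne0$, in the norm of the quadrature rule. At each fixed point the quadrature error decays geometrically. Nevertheless, the best rate for exact data is $n^{-1/4}$, up to a power of $\log n$. The lower bound holds for every monotone filter, even one chosen with knowledge of the solution. The loss comes from the equations at large nodes: once they are deleted, the same filter converges root-exponentially.

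Section \ref{s2} describes the scheme and estimates the quadrature error. Section \ref{s3} proves the upper and lower bounds. Section \ref{s4} treats the scheme with deleted equations, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}
We first fix the equation and its discretization, and then recall the filters.

\subsection{The integral equation and the Gauss--Laguerre rule}
Consider
\begin{equation}\label{eq}
(Kx)(s):=\int_0^\infty e^{-st}x(t)\,dt=y(s),\qquad x(t)=\sum_{i=1}^Nc_ie^{-a_it},\quad x(0)\ne0,
\end{equation}
with distinct $a_i>0$ and real $c_i$. Throughout, $n$ is sufficiently large, $L=\log n$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Positive constants $c,C$ may depend on $x$ and on parameters declared fixed. Exponents of $L$ are absolute constants.

Let $t_1<\dots<t_n$ be the zeros of the Laguerre polynomial $\mathcal L_n$, where $\mathcal L_n(0)=1$. Let $w_j$ be the Gauss weights for $e^{-t}dt$, and put $\omega_j=w_je^{t_j}$ and $\lambda_j=nt_j$. Define
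\[
(Af)(s)=\sum_j\omega_je^{-st_j}f(t_j),\qquad
\langle f_1,f_2\rangle_n=\sum_j\omega_jf_1(t_j)f_2(t_j).
\]
We write $\|\cdot\|_n$ for the corresponding norm and $\|f\|_{n,1}=\sum_j\omega_j|f(t_j)|$. Collocation at the nodes makes $A$ an $n\times n$ matrix. It is self-adjoint for $\langle\cdot,\cdot\rangle_n$, and it is invertible because a nonzero sum of $n$ exponentials has fewer than $n$ real zeros. The collocation points are not listed in \cite{PW}; this setting gives the normal equation $(\alpha I+A^2)x^{\alpha,\delta}=Ay^\delta$ used there.

We need the following classical facts \cite{Sz}:
\begin{equation}\label{nodes}
t_n\le4n,\qquad \lambda_1\ge1,\qquad \omega_j\ge1/n,\qquad \mathcal L_n(z/n)\to J_0(2\sqrt z).
\end{equation}
The limit is locally uniform. The second fact follows from $\sum1/t_j=n$, and the third from $1/w_j=\sum_{k<n}\mathcal L_k(t_j)^2$ and $|\mathcal L_k(t)|\le e^{t/2}$. In particular,
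\begin{equation}\label{norms}
\max_j|f(t_j)|\le\sqrt n\,\|f\|_n,\qquad \|f\|_n\le\sqrt n\,\|f\|_{n,1}.
\end{equation}
The function $U=e^{-z^2/2}z^{1/2}\mathcal L_n(z^2)$ solves $U''+(4n+2-z^2+\frac1{4z^2})U=0$. The coefficient is at most $7n$ for $z^2\ge1/n$, and at least $3n$ for $z^2\le n$. By Sturm's comparison theorem,
\begin{equation}\label{gap}
\begin{gathered}
\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}\ge1,\\
\text{every subinterval of $(0,n)$ of length $2$ contains some }\sqrt{\lambda_j}.
\end{gathered}
\end{equation}

The next lemma bounds the error of the rule on exponentials. Related geometric bounds are given in \cite{PRC}.

\begin{lemma}\label{quad}
Let $\varepsilon(a)=1/a-\sum_j\omega_je^{-at_j}$. Then $\varepsilon\ge0$, $\varepsilon(1)=0$, and
\[
a\varepsilon(a)\le e^{-2na}\quad(0<a\le1),\qquad a\varepsilon(a)\le3e^{-n/a}\quad(a\ge1).
\]
For fixed $a_0>0$ and all $a\ge a_0$, we have $\varepsilon(a)\le C/n$ and $|\varepsilon'(a)|\le C/n^2$.
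\end{lemma}

\begin{proof}
The number $\varepsilon(a)$ is the Gauss error for $e^{(1-a)t}$. The $2n$-th derivative of this function is nonnegative, so $\varepsilon\ge0$. The function lies above its Taylor polynomial of degree $2n-1$, which is integrated exactly. Hence $a\varepsilon(a)\le(1-a)^{2n}$, which settles $a\le1$.

For $a>1$ put $f=e^{(1-a)t/2}$, and let $\Pi$ be its Lagrange interpolant at the nodes. Write $f-\Pi=\mathcal L_nG$. By the Hermite--Genocchi formula, $G$ is positive and decreasing. All terms in Newton's formula for $\Pi(0)$ are positive, so $G\le G(0)\le1$. In the norm $\|\cdot\|_*$ of $L^2(e^{-t}dt)$,
\[
\|f-\Pi\|_*^2\le\int_0^\infty\mathcal L_n^2Ge^{-t}dt=\int_0^\infty\mathcal L_nfe^{-t}dt
=\frac2{a+1}\Big(\frac{a-1}{a+1}\Big)^n\le\frac2ae^{-2n/a}.
\]
Thus $\varepsilon(a)=\|f\|_*^2-\|\Pi\|_*^2\le2\|f\|_*\|f-\Pi\|_*\le3e^{-n/a}/a$.

For $a\ge a_0$ we now have $a\varepsilon(a)\le3e^{-2cn/a}$, so $\varepsilon(a)\le C/n$. Since $\varepsilon\ge0$ and $\varepsilon''(a)\le2/a^3$, Taylor's formula at $a\pm h$ gives $|\varepsilon'(a)|\le\varepsilon(a)/h+8h/a^3$ for $0<h\le a/2$. With $h=\frac a2e^{-cn/a}$ this is at most $10a^{-2}e^{-cn/a}\le C/n^2$.
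\end{proof}

From $\varepsilon(1/s)\ge0$ we get $\sum_{t_j\le s}\omega_j\le es$. Therefore
\begin{equation}\label{sums}
\sum_j\omega_jf(t_j)\le e\int_0^\infty f(t)\,dt\quad\text{for nonincreasing }f\ge0.
\end{equation}
In particular $\sum\omega_j\le Cn$ and $\sum\omega_j/t_j\le CL$. The consistency error $g=y-Ax$ satisfies
\begin{equation}\label{g}
g(s)=\sum_ic_i\varepsilon(s+a_i),\qquad |g|\le C/n,\qquad\|g\|_n\le Cn^{-1/2}.
\end{equation}

\subsection{Iterated Tikhonov method and monotone filters}
Let $\mu_1\ge\dots\ge\mu_n>0$ be the singular values of $A$, and let $\|y^\delta-y\|_n\le\delta$.

\begin{definition}
A monotone filter is a nondecreasing function $Q:[0,\mu_1]\to[0,1]$. It defines the approximation $x_Q^\delta=Q(|A|)A^{-1}y^\delta$.
\end{definition}

Writing $Q$ for $Q(|A|)$, we have
\begin{equation}\label{split}
x_Q^\delta-x=QA^{-1}(g+y^\delta-y)-(I-Q)x.
\end{equation}
The iterated fractional weighted Tikhonov method \cite{PW} has the filter
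\begin{equation}\label{filter}
Q=1-(1-q^r)^m,\qquad q=\frac{\mu^2}{\mu^2+\alpha W},\qquad W=\Big(1-\frac{\mu^2}{\mu_1^2}\Big)^l,
\end{equation}
with $\alpha>0$, $r\ge\frac12$ and integers $m\ge1$, $l\ge0$. It is monotone. So are the filters of the truncated singular value decomposition and of Landweber iteration with step at most $\mu_1^{-2}$.

We have $\mu_1\ge1/e$. Indeed, for $f=e^{-t}$ we have $\|f\|_n^2\le\frac12$, and Jensen's inequality gives $Af(s)\ge e^{-s}$. By Markov's inequality,
\begin{equation}\label{mu1}
\sum_{t_j\le2}\omega_j(Af)(t_j)^2\ge e^{-2}\sum_{t_j\le2}w_j\ge\tfrac12e^{-2}.
\end{equation}
Now fix $m,r,l$, let $\alpha\le e^{-2}$, and put $\zeta=\alpha/(\mu^2+\alpha)$. Then $Q\le m\sqrt q$, and $\mu^2+\alpha W\ge\alpha/\max\{1,l\}$ by Bernoulli's inequality. Also $1-q^r\le\max\{1,r\}(1-q)$ and $1-q\le\zeta$. Hence
\begin{equation}\label{fb}
Q/\mu\le C\alpha^{-1/2},\qquad 1-Q\le C\zeta^m,\qquad \mu(1-Q)\le C\alpha^{1/2}.
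\end{equation}

\section{Convergence rate of the discrete method}\label{s3}
We begin with the upper bound, which rests on a comparison of the resolvents of $A^2$ and $K^2$.

\begin{lemma}\label{res}
Let $n^{-2/3}\le\alpha\le1$, $b_n=\alpha(A^2+\alpha)^{-1}x$ and $p_n=A(A^2+\alpha)^{-1}x$. Then
\[
c\alpha\le\|b_n\|_n^2\le C\alpha,\qquad|\langle g,p_n\rangle_n|\le CL\big(n^{-1}+n^{-5/4}/\alpha\big).
\]
\end{lemma}

\begin{proof}
Put $b=\alpha(K^2+\alpha)^{-1}x$ and $p=Kb/\alpha$, so that $Kp+b=x$. The Mellin transform $\mathcal Mf(z)=\int_0^\infty t^{z-1}f\,dt$ satisfies $\mathcal M(Kf)(z)=\Gamma(z)\mathcal Mf(1-z)$ on $\operatorname{Re}z=\frac12$. With $D(z)=\sum c_ia_i^{-z}$ this gives
\[
\mathcal Mb(z)=\frac{\pi\alpha D(z)}{\Gamma(1-z)(\pi+\alpha\sin\pi z)},\qquad
\mathcal Mp(z)=\frac{\pi D(1-z)}{\pi+\alpha\sin\pi z}.
\]
In the strip $-\frac14\le\operatorname{Re}z\le\frac54$, with $\tau=\operatorname{Im}z$, we have
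\[
|\pi+\alpha\sin\pi z|\ge c(1+\alpha e^{\pi|\tau|}),\qquad|\Gamma(1-z)|^{-1}\le C(1+|\tau|)e^{\pi|\tau|/2}.
\]
Mellin inversion on the two edges of the strip yields
\begin{equation}\label{pw}
|p(t)|+\alpha^{-1/2}|b(t)|\le CL\min\{t^{1/4},t^{-5/4}\}.
\end{equation}
Evaluation at $z=1$ gives $\int b=0$ and $\int p=x(0)$. By Plancherel's theorem,
\[
\|b\|^2=\frac12\int_{\mathbb R}\frac{\alpha^2\cosh\pi\tau}{(\pi+\alpha\cosh\pi\tau)^2}\,|D(\tfrac12+i\tau)|^2d\tau\asymp\alpha.
\]
Here the lower bound holds because the exponentials in $D$ are linearly independent, so the integral of $|D|^2$ over any unit interval is at least $c$.

We have $b=K\sigma_1$ and $p=K\sigma_2$ for the measures
\[
\sigma_1=\sum c_i\boldsymbol\delta_{a_i}-p\,dt,\qquad\sigma_2=\alpha^{-1}b\,dt,
\]
where $\boldsymbol\delta_a$ is the unit mass at $a$. Both have total mass zero. The residuals $\rho_1=Kb-Ab$ and $\rho_2=Kp-Ap$ are $\rho_i(s)=\int\varepsilon(s+t)\,d\sigma_i(t)$.

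Split $\varepsilon=\varepsilon_0+\varepsilon_1$ into its parts on $(0,1)$ and $[1,\infty)$. Lemma \ref{quad} gives
\[
\varepsilon_0(s+t)\le e^{-2n(s+t)}/t,\qquad|\varepsilon_1(s+t)-\varepsilon_1(s)|\le C\min\{t/n^2,1/n\}.
\]
By \eqref{pw}, it follows that
\[
|\rho_1(s)|+\sqrt\alpha\,|\rho_2(s)|\le CL\big(n^{-1/4}e^{-2ns}+n^{-5/4}\big).
\]
So $\|\rho_1\|_n+\sqrt\alpha\|\rho_2\|_n\le CLn^{-3/4}$. Moreover $\|b\|^2-\|b\|_n^2=\int\rho_1\,d\sigma_1=O(L^2/n)$, and hence $\|b\|_n^2\asymp\alpha$.

The differences $\Delta b=b_n-b$ and $\Delta p=p_n-p$ satisfy $A\Delta b-\alpha\Delta p=\rho_1$ and $A\Delta p+\Delta b=\rho_2$ at the nodes. Pair the second equation with $\Delta b$ and the first with $\Delta p$, and subtract. The Cauchy--Schwarz inequality gives
\[
\|\Delta b\|_n^2+\alpha\|\Delta p\|_n^2\le\|\rho_2\|_n^2+\|\rho_1\|_n^2/\alpha\le CL^2n^{-3/2}/\alpha=o(\alpha).
\]
This proves the first assertion. By \eqref{g} it also gives $|\langle g,\Delta p\rangle_n|\le CLn^{-5/4}/\alpha$. Finally, $|\langle g,p\rangle_n|\le CL/n$ by \eqref{sums}, \eqref{g} and \eqref{pw}.
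\end{proof}

\begin{theorem}\label{upper}
Let $x$ be as in \eqref{eq}, fix $m,r,l$, and let $0\le\delta\le\frac1{10}$. For large $n$, the filter \eqref{filter} with $\alpha=\delta+n^{-1/2}$ satisfies
\[
\|x_Q^\delta-x\|_n\le C\big(\delta^{1/2}+n^{-1/4}\big).
\]
\end{theorem}

\begin{proof}
By \eqref{g}, \eqref{split}, \eqref{fb} and Lemma \ref{res}, the error is at most $C\alpha^{-1/2}(\delta+n^{-1/2})+C\alpha^{1/2}$.
\end{proof}

This proof treats the specific function $g$ as arbitrary noise of size $n^{-1/2}$. To show that little is lost, we must find a large component of $g$ near a prescribed singular value $\mu$. The next lemma supplies a test vector for this purpose. Its proof combines three classical tools: Fekete points \cite{ST}, coefficient bounds in M\"untz spaces \cite{BE}, and the counting of sign changes \cite{Ka}.

\begin{lemma}\label{test}
There is an absolute constant $\kappa_0$ with the following property. Put $\Theta=L^{\kappa_0}$. For large $n$ and every $\mu\in[n^{-1/2},n^{-1/8}]$ there is a vector $v$ such that
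\begin{equation}\label{v1}
\|A^{-1}v\|_{n,1}\le\frac{\Theta}{\mu\sqrt n},\quad
\|\mathbf1_{t\le1/2}Av\|_{n,1}\le\frac{\Theta\mu}{\sqrt n},\quad
\|\mathbf1_{t>1/2}Av\|_n\le\frac{\Theta}{\sqrt n},
\end{equation}
and
\begin{equation}\label{v2}
|\langle v,g\rangle_n|\ge cn^{-1/2}.
\end{equation}
In particular, by \eqref{norms}, $\|A^{-1}v\|_n\le\Theta/\mu$, $\|Av\|_n\le2\Theta\mu$ and $\|v\|_n\le2\Theta$.
\end{lemma}

\begin{proof}
\emph{Step 1: selection of nodes.}
Let $\mathcal N=\{\lambda_j:\lambda_j\le n/2\}$. For $\Lambda\subset\mathcal N$ put
\[
B_\Lambda(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z}.
\]
Suppose that $z>0$ and $|\sqrt z-\sqrt\lambda|\ge\frac12$ for all $\lambda\in\Lambda$. Since $\frac{\lambda+z}{|\lambda-z|}\le1+\frac{2z}{(\sqrt\lambda-\sqrt z)^2}$, the spacing \eqref{gap} gives
\begin{equation}\label{Blow}
|B_\Lambda(z)|\ge\prod_{k\ge1}\Big(1+\frac{2z}{(k-1/2)^2}\Big)^{-2}=\cosh^{-2}(\pi\sqrt{2z})\ge e^{-9\sqrt z}.
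\end{equation}

From now on, let $\Lambda\subset\mathcal N$ maximize
\[
\mu^{-|\Lambda|}\prod_{\lambda,\lambda'\in\Lambda,\ \lambda<\lambda'}\frac{\lambda'-\lambda}{\lambda'+\lambda}.
\]
Adding or removing one point shows that
\begin{equation}\label{fek}
|B_\Lambda(\lambda)|\le\mu\quad(\lambda\in\mathcal N\setminus\Lambda),\qquad
d_\lambda:=|B_{\Lambda\setminus\{\lambda\}}(\lambda)|\ge\mu\quad(\lambda\in\Lambda).
\end{equation}
Two points in the same dyadic interval contribute a factor at most $\frac13$. Each dyadic interval therefore contains at most $CL$ points of $\Lambda$, and $|\Lambda|\le CL^2$. Since $|\mathcal N|\ge c\sqrt n$, the set $\mathcal N\setminus\Lambda$ has a smallest element $\lambda_*=\lambda_{J+1}$. By \eqref{gap}, \eqref{Blow} and \eqref{fek},
\[
cL^2\le\lambda_*\le CL^4.
\]

We claim that $|B_\Lambda(\lambda_*)|\ge\mu L^{-C}$. Compare this product with $d_{\lambda_J}\ge\mu$, factor by factor. The factors with $\lambda_i<\lambda_J$ are larger in modulus at $\lambda_*$ than at $\lambda_J$. The additional factor, belonging to $\lambda_J$, has modulus at least $1/(2\lambda_*)$. For $i>J+1$, the ratio of the two factors is at least
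\[
\Big(1+\frac{\lambda_*-\lambda_J}{\lambda_i-\lambda_*}\Big)^{-2}\ge\Big(1+\frac2{i-J-1}\Big)^{-2}.
\]
The product of at most $|\Lambda|$ such ratios is at least $c|\Lambda|^{-4}$, which proves the claim.

Write $e_z(u)=e^{-zu}$. Let $\beta=\sum\beta_\lambda e_\lambda$, summed over $\Lambda\cup\{\lambda_*\}$, be defined by
\[
K\beta(z)=B_\Lambda(z)\frac{\lambda_*}{z+\lambda_*}.
\]
Then $\|\beta\|^2=\lambda_*/2$, and $\beta$ is orthogonal in $L^2(0,\infty)$ to $e_\lambda$ for $\lambda\in\Lambda$. Taking residues,
\[
|\beta_\lambda|=\frac{2\lambda\lambda_*}{d_\lambda|\lambda-\lambda_*|}\le\frac{4\min\{\lambda,\lambda_*\}^2}{d_\lambda}\quad(\lambda\in\Lambda),\qquad
|\beta_{\lambda_*}|=\frac{\lambda_*}{|B_\Lambda(\lambda_*)|}.
\]
Thus every coefficient satisfies
\begin{equation}\label{beta}
|\beta_\lambda|\le\min\{4\lambda^2e^{9\sqrt\lambda},\,L^C/\mu\}.
\end{equation}

\emph{Step 2: a sampling inequality.}
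The measure $\nu_n=\frac1n\sum\omega_j\boldsymbol\delta_{t_j/n}$ is supported in $[0,4]$ and has bounded mass. Put
\[
R(f_1,f_2)=\int_0^\infty f_1f_2\,du-\int f_1f_2\,d\nu_n.
\]
By Lemma \ref{quad},
\begin{equation}\label{R}
0\le R(e_\lambda,e_z)=\frac1n\varepsilon\Big(\frac{\lambda+z}n\Big)\le
\begin{cases}e^{-2(\lambda+z)}/(\lambda+z),&\lambda+z\le n,\\ C/n^2,&\lambda+z>n.\end{cases}
\end{equation}
For $f=\sum_{\lambda\in\mathcal N}f_\lambda e_\lambda$ put $[f]=\sum|f_\lambda|e^{-2\lambda}$. Then $|R(f_1,f_2)|\le[f_1][f_2]$, and $[\beta]\le C$ by \eqref{beta}. M\"untz's distance formula \cite{BE} states that the $L^2(0,\infty)$ distance of $e_\lambda$ from the span of the other exponentials is $|B_{\mathcal N\setminus\{\lambda\}}(\lambda)|/\sqrt{2\lambda}$. With \eqref{Blow}, this gives
\begin{equation}\label{coef}
|f_\lambda|\le\sqrt{2\lambda}\,e^{9\sqrt\lambda}\|f\|,\qquad[f]\le C\|f\|.
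\end{equation}
We show that, for all such $f$ and all large $n$,
\begin{equation}\label{samp}
\int f^2d\nu_n\ge c\|f\|^2.
\end{equation}

Otherwise there are $f_n$, along a sequence $n\to\infty$, with $\|f_n\|=1$ and $\int f_n^2d\nu_n\to0$. Note that $j\le\sqrt{\lambda_j}\le2j$ on $\mathcal N$. Pass to a subsequence on which each $\lambda_j$ and each coefficient converges, and $\nu_n\to\nu$ weakly. By \eqref{coef}, $f_n$ converges locally uniformly in $\operatorname{Re}u>0$ to a Dirichlet series $f_\infty$. Since $[f_n]^2\ge R(f_n,f_n)\to1$, dominated convergence shows that some limiting coefficient is nonzero. Hence $f_\infty\not\equiv0$.

By \eqref{R}, the Laplace transform of $du-d\nu$ is $O(e^{-2z})$ as $z\to\infty$. For $u_0<2$, integrate
\[
1-\exp\big(-e^{z(u_0-u)}\big)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{kz(u_0-u)}
\]
against this measure and let $z\to\infty$. The right side tends to zero, so $\nu$ equals Lebesgue measure on $[0,2)$. The analytic function $f_\infty$ must then vanish on $(0,2)$. This contradiction proves \eqref{samp}.

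\emph{Step 3: construction of $v$.}
Choose $\varphi\in\operatorname{span}\{e_\lambda:\lambda\in\Lambda\}$ so that $f=\beta+\varphi$ is orthogonal to this span in $L^2(\nu_n)$. By Step 2,
\[
c\|\varphi\|^2\le\int\varphi^2d\nu_n=-\int\beta\varphi\,d\nu_n=R(\beta,\varphi)\le C\|\varphi\|.
\]
Hence $\|\varphi\|\le C$, $[f]\le C$ and $\int f^2d\nu_n\le C\lambda_*$. For $\lambda\in\Lambda$ we have $K\varphi(\lambda)=R(f,e_\lambda)=O(e^{-2\lambda})$ and $|B_\Lambda'(\lambda)|=d_\lambda/(2\lambda)$. The partial fraction expansion of $K\varphi/B_\Lambda$, together with \eqref{Blow}, gives
\begin{equation}\label{Kf}
Kf(z)=B_\Lambda(z)\Big(\frac{\lambda_*}{z+\lambda_*}+\sum_{\lambda\in\Lambda}\frac{\theta_\lambda}{z-\lambda}\Big),\qquad|\theta_\lambda|\le Ce^{-\lambda}.
\end{equation}
The residues at $-\lambda$ show that $|\varphi_\lambda|\le C/d_\lambda$. So $\sum|f_\lambda|\le L^C/\mu$ by \eqref{fek} and \eqref{beta}.

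Define
\[
v(s)=n^{-1/2}f(s/n),\qquad F(z)=\int e^{-zu}f(u)\,d\nu_n(u).
\]
Then $\|v\|_n^2\le C\lambda_*$ and $Av(t)=\sqrt n\,F(nt)$. The vector $A^{-1}v$ has entries $n^{-1/2}f_{\lambda_j}/\omega_j$, which proves the first bound in \eqref{v1}. By \eqref{R},
\begin{equation}\label{F}
|F(z)-Kf(z)|\le\frac{Ce^{-2z}}{1+z}+\mathbf1_{z>n/2}\,\frac{L^C}{n^2\mu}\qquad(z\ge0).
\end{equation}
The function $F$ vanishes on $\Lambda$. If $\lambda_j\notin\Lambda$, then $e^{-2\lambda_j}\le\mu$, and \eqref{Kf} gives $|Kf(\lambda_j)|\le C\lambda_*|B_\Lambda(\lambda_j)|/\lambda_j$. Using \eqref{fek} on $\mathcal N$ and $|B_\Lambda|\le1$ elsewhere, we obtain
\[
|Av(t_j)|\le\frac{L^C}{\sqrt n}\cdot
\begin{cases}\mu/t_j,&t_j\le\frac12,\\ 1/t_j+1/(n\mu),&t_j>\frac12.\end{cases}
\]
The other two bounds in \eqref{v1} now follow from \eqref{sums}.

\emph{Step 4: reduction of \eqref{v2} to an integral.}
Put $h=\lambda_*^{-2/3}$. By Lemma \ref{quad}, $|g(s)-x(0)\varepsilon(s+nh)|\le Ch/n$. The inner product of this difference with $v$ is at most $Ch\sqrt{\lambda_*/n}=o(n^{-1/2})$. By the definition of $\varepsilon$,
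\[
\langle v,\varepsilon(\cdot+nh)\rangle_n=\int_0^\infty Av(t)e^{-nht}dt-\langle Av,e_{nh}\rangle_n.
\]
The last term is at most $\|Av\|_n(2nh)^{-1/2}=o(n^{-1/2})$ in modulus. Hence, uniformly in $\mu$,
\begin{equation}\label{I}
\sqrt n\,\langle v,g\rangle_n=x(0)\int_0^\infty F(z)e^{-hz}dz+o(1).
\end{equation}

For $z\le\lambda_*$, the set $\Lambda$ contains at least $c\sqrt z-1$ points of $[z/2,z)$. Each gives $B_\Lambda(z)$ a factor of modulus at most $\frac13$. Also $|B_\Lambda(z)/(z-\lambda)|\le|B_{\Lambda\setminus\{\lambda\}}(z)|$. So \eqref{Kf} and \eqref{F} imply
\begin{equation}\label{dom}
|F(z)|\le Ce^{-c\sqrt z}\quad(0\le z\le\lambda_*),\qquad|F(z)|\le C\quad(z\ge0).
\end{equation}
As $hz\ge z^{1/3}$ for $z\ge\lambda_*$, the integrand in \eqref{I} is dominated by $Ce^{-cz^{1/3}}$.

\emph{Step 5: the integral stays away from zero.}
The function $f$ is a nonzero sum of $|\Lambda|+1$ exponentials, so $f\,d\nu_n$ has at most $|\Lambda|$ sign changes. Suppose that a measure $\sigma$ on $[0,4]$ has at most $k\ge1$ sign changes and that $K\sigma(\lambda)=0$. Then $H(u)=\int_{[0,u]}e_\lambda\,d\sigma$ vanishes for $u<0$ and $u\ge4$, and consists of at most $k+1$ monotone pieces. It therefore has at most $k-1$ sign changes. The Laplace transform of $e^{\lambda u}H(u)$ is $K\sigma(z)/(z-\lambda)$. Applying this once for each $\lambda\in\Lambda$, we find a nonnegative measure $M_n$ such that
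\[
F(z)=\pm\prod_{\lambda\in\Lambda}\Big(1-\frac z\lambda\Big)\int_{[0,4]}e^{-z\xi}dM_n(\xi).
\]
Its mass is $|F(0)|\le C$. The product tends to $J_0(2\sqrt z)$ by \eqref{nodes}, because $\sum_{\lambda_j\notin\Lambda}1/\lambda_j\le1/J\to0$. Thus every sequence of admissible pairs $(n,\mu)$ with $n\to\infty$ has a subsequence on which, locally uniformly,
\[
F(z)\to F_\infty(z)=\pm J_0(2\sqrt z)\int_{[0,4]}e^{-z\xi}dM(\xi),\qquad M\ge0.
\]

To see that $M\ne0$, fix a large $j$ and let $\sqrt z$ be the midpoint of $\sqrt{\lambda_j}$ and $\sqrt{\lambda_{j+1}}$. Then $j\le\sqrt z\le2j+2$, and the sum in \eqref{Kf} is $O(z^{-1/2})$. By \eqref{Blow} and \eqref{F}, for large $n$,
\[
|F(z)|\ge\tfrac12e^{-9\sqrt z}-Ce^{-2z}\ge c>0.
\]
Also $M(\{0\})=0$, since $|F_\infty(z)|\le Ce^{-c\sqrt z}$ by \eqref{dom}, whereas $J_0(2\sqrt z)$ obeys no such bound.

Finally, $\int_0^\infty J_0(2\sqrt z)e^{-z\xi}dz=\xi^{-1}e^{-1/\xi}$. Inserting a factor $e^{-\eta z}$ and letting $\eta\downarrow0$, we get
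\[
\int_0^\infty F_\infty(z)\,dz=\pm\int_{(0,4]}\xi^{-1}e^{-1/\xi}dM(\xi)\ne0.
\]
By dominated convergence, the integral in \eqref{I} cannot tend to zero along any sequence. Since $x(0)\ne0$, this proves \eqref{v2}.
\end{proof}

We can now show that the exponent $\frac14$ cannot be improved. Here we must also exclude cancellation between the two terms of \eqref{split}.

\begin{theorem}\label{lower}
There is an absolute constant $\kappa$ with the following property. For $x$ as in \eqref{eq}, every $n\ge n_0(x)$ and every monotone filter $Q$, the error for exact data satisfies
\[
\|x_Q^0-x\|_n\ge n^{-1/4}(\log n)^{-\kappa}.
\]
This includes \eqref{filter} with any $\alpha,m,r,l$ depending on $n$ and $x$.
\end{theorem}

\begin{proof}
In this proof $\alpha=n^{-1/2}$ is an auxiliary number, unrelated to $Q$. Let $x_k,g_k,\gamma_k$ be the coefficients of $x,g,A^{-1}g$ in an orthonormal eigenbasis of $A$, and put $Q_k=Q(\mu_k)$. The error has coefficients $E_k=Q_k\gamma_k-(1-Q_k)x_k$; denote its norm by $E$. Define
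\[
\chi_k=\frac{\alpha\mu_k^2}{(\mu_k^2+\alpha)(\mu_k^2+2\alpha)},\qquad
\Sigma=\sum_k\chi_k\big(Q_k^2\gamma_k^2+(1-Q_k)^2x_k^2\big).
\]

We first bound $\Sigma$ from above. If $\gamma_kx_k<0$, then $|E_k|\ge\min\{|\gamma_k|,|x_k|\}$. Hence, in all cases,
\begin{align*}
Q_k^2\gamma_k^2+(1-Q_k)^2x_k^2&\le E_k^2+\tfrac12\max\{\gamma_kx_k,0\}\\
&\le E_k^2+\tfrac12\gamma_kx_k+\tfrac12|E_k|(|\gamma_k|+|x_k|).
\end{align*}
Lemma \ref{res}, applied with $\alpha$ and $2\alpha$, gives
\[
\sum_k\chi_k\gamma_kx_k=\big\langle g,\,A(A^2+\alpha)^{-1}x-A(A^2+2\alpha)^{-1}x\big\rangle_n=O(Ln^{-3/4}).
\]
Also $\sum\chi_k^2\gamma_k^2\le\|g\|_n^2/\alpha\le C\alpha$ and $\sum\chi_k^2x_k^2\le\|b_n\|_n^2\le C\alpha$. Therefore
\begin{equation}\label{Sup}
\Sigma\le E^2+Cn^{-1/4}E+CLn^{-3/4}.
\end{equation}

For a lower bound, suppose first that $Q(\sqrt\alpha)<\frac12$. Put $Y(s)=\sum s^2x_k^2/(\mu_k^2+s)^2$. For $0<\vartheta<1$, splitting the sum at $\mu_k=\vartheta\sqrt\alpha$ and $\mu_k=\sqrt\alpha$ gives
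\[
Y(\vartheta\alpha)\le4Y(\vartheta^2\alpha)+\sum_{\vartheta\sqrt\alpha\le\mu_k\le\sqrt\alpha}x_k^2+4\vartheta^2Y(\alpha).
\]
By Lemma \ref{res}, the middle sum is at least $(c\vartheta-C\vartheta^2)\alpha$. On its range we have $\chi_k\ge\vartheta^2/6$ and $Q_k<\frac12$. Fixing a small $\vartheta$, we get $\Sigma\ge c\alpha$.

Suppose next that $Q(\sqrt\alpha)\ge\frac12$. Put $T=\Theta L$, and take $v$ from Lemma \ref{test} with $\mu=T\sqrt\alpha$. Then
\begin{equation}\label{vT}
\|A^{-1}v\|_n\le\frac1{L\sqrt\alpha},\qquad\|Av\|_n\le\frac{2T^2\sqrt\alpha}L.
\end{equation}
So the component of $v$ with $\mu_k\notin[\sqrt\alpha,T^2\sqrt\alpha]$ has norm at most $3/L$. By \eqref{g}, \eqref{v2} and $\|v\|_n\le2\Theta$,
\[
\sum_{\sqrt\alpha\le\mu_k\le T^2\sqrt\alpha}g_k^2\ge\frac c{n\Theta^2}.
\]
On this range $Q_k\ge\frac12$ and $\chi_k\gamma_k^2\ge g_k^2/(6T^8\alpha)$.

In both cases $\Sigma\ge cn^{-1/2}T^{-10}$. Then \eqref{Sup} yields $E\ge cn^{-1/4}T^{-10}$.
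\end{proof}

The same test vector shows that the nodal values of the approximations in Theorem \ref{upper} are unbounded.

\begin{theorem}\label{nodal}
Let $x$ be as in \eqref{eq}, fix $m,r,l$, and use \eqref{filter} with $\alpha=n^{-1/2}$ and exact data. For an absolute constant $\kappa$ and large $n$,
\[
n^{1/4}(\log n)^{-\kappa}\le\max_j|x_Q^0(t_j)-x(t_j)|\le Cn^{1/4}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{upper} and \eqref{norms}. For the lower bound, take $v$ as in \eqref{vT} and put $\psi=A^{-1}v$. By \eqref{split},
\[
\langle x_Q^0-x,Av\rangle_n=\langle g,v\rangle_n-\langle A(I-Q)g,\psi\rangle_n-\langle A^2(I-Q)x,\psi\rangle_n.
\]
The second term is $O(n^{-1/2}/L)$ by \eqref{fb} and \eqref{vT}. For the third, we use
\[
|\mu^2(1-Q(\mu))-r_0\alpha|\le C\alpha(\mu^2+\zeta)\qquad(0\le\mu\le\mu_1),
\]
where $r_0=r$ if $m=1$, and $r_0=0$ otherwise. For $m\ge2$ this follows from \eqref{fb}. For $m=1$ it follows from $1-q^r=r(1-q)+O(\zeta^2)$, $\mu^2(1-q)=\alpha Wq$ and $0\le1-Wq\le C\mu^2+\zeta$. Hence the third term is at most
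\[
C\alpha\big(\|\psi\|_{n,1}+\|Av\|_n+\|b_n\|_n\|\psi\|_n\big)=O(n^{-1/2}/L)
\]
in modulus. By \eqref{v2}, $|\langle x_Q^0-x,Av\rangle_n|\ge cn^{-1/2}$.

By \eqref{v1} and Theorem \ref{upper}, the nodes $t_j>\frac12$ contribute $O(\Theta n^{-3/4})$ to this inner product. The other nodes contribute at most $\Theta Tn^{-3/4}$ times the largest nodal error. That error is therefore at least $cn^{1/4}/(\Theta T)$.
\end{proof}

\section{A reduced scheme}\label{s4}
By Lemma \ref{quad}, the consistency error is exponentially small on every bounded interval. This suggests keeping all $n$ unknowns but using only the first equations.

\begin{definition}
Fix $S\ge2$ with $S>\max_ia_i$. Let $P$ set the values at nodes $t_j>S$ to zero, and put $\tilde A=PA$. The reduced method is
\[
\tilde x^\delta=Q(|\tilde A|)\tilde A^\dagger Py^\delta,
\]
where $|\tilde A|=(APA)^{1/2}$ and $Q$ is the filter \eqref{filter}, with $\mu_1$ the norm of $\tilde A$.
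\end{definition}

By \eqref{gap}, at most $\sqrt{Sn}$ equations are kept.

\begin{theorem}\label{reduced}
Let $x$ be as in \eqref{eq}, and fix $m,r,l,S$.
\begin{enumerate}
\item For exact data and $\alpha=e^{-\sqrt n}$, we have $\|\tilde x^0-x\|_n=O(e^{-c\sqrt n})$.
\item For each $\eta\in(0,\frac12)$ there is $C_\eta$ such that $n=\lceil C_\eta\log^2(1/\delta)\rceil$ and $\alpha=\delta$ give $\|\tilde x^\delta-x\|_n=O(\delta^{1/2-\eta})$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a$ be one of the exponents of $x$, and let $s_1<\dots<s_k$ be the first $k$ nodes above $a$. By \eqref{gap}, for $k\le c\sqrt n$ they lie in $(a,S]$ and satisfy $s_{i+1}-s_i\ge c/\sqrt n$ and $s_i-a\le Ci/\sqrt n$. Interpolate $s\mapsto e^{-st}$ at these nodes and evaluate at $s=a$. The $i$-th Lagrange coefficient has modulus at most $C^k\binom ki$. The remainder is at most
\[
\frac{t^ke^{-at}}{k!}\prod_{i\le k}(s_i-a)\le\Big(\frac{Ck}{\sqrt n}\Big)^ke^{-at/2}.
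\]
Sum over the exponents and use \eqref{norms}. For some $C_1\ge2$ and all $1\le k\le\sqrt n/C_1$, we obtain
\[
x=APz+\varrho,\qquad\|z\|_n\le\sqrt n\,C_1^k,\qquad\|\varrho\|_n\le(C_1k/\sqrt n)^k.
\]
By \eqref{mu1}, the norm of $\tilde A$ is at least $1/e$, so \eqref{fb} applies. Also $AP=\tilde A^*$, and $\|Pg\|_n\le Ce^{-cn}$ by Lemma \ref{quad}. The decomposition \eqref{split} for $\tilde A$ gives
\[
\|\tilde x^\delta-x\|_n\le C\Big(\sqrt{\alpha n}\,C_1^k+\Big(\frac{C_1k}{\sqrt n}\Big)^k+\frac{\delta+e^{-cn}}{\sqrt\alpha}\Big).
\]

For the first assertion take $k=\lfloor\sqrt n/(2C_1)\rfloor$, so that $C_1^k\le e^{\sqrt n/4}$. For the second take $k=\lceil\eta\log(1/\delta)/(2\log C_1)\rceil$, and choose $C_\eta$ so large that $C_1k/\sqrt n\le C_1^{-1/\eta}$. The three terms are then $O(\delta^{(1-\eta)/2}\log(1/\delta))$, $O(\delta^{1/2})$ and $O(\delta^{1/2})$.
\end{proof}

\begin{example}
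The test problem of \cite{PW} has $x(t)=e^{-t/2}$ and $y(s)=2/(2s+1)$. Suppose that we want the error $O(\delta^{1/2-\eta})$ for all data of noise level at most $\delta$. By Theorem \ref{lower}, the full scheme with $n\ge n_0$ needs $n\ge\delta^{-2+4\eta+o(1)}$ nodes, whatever $\alpha,m,r,l$ are. By Theorem \ref{reduced} with $S=2$, the reduced scheme needs only $O(\log^2(1/\delta))$ nodes and $O(\log(1/\delta))$ data values.
\end{example}

\section{Conclusion}\label{s5}
For finite exponential sums with $x(0)\ne0$, the best error of a monotone filter in the full Gauss--Laguerre scheme is $n^{-1/4+o(1)}$ in the quadrature norm. Iteration, fractional powers and weights leave this exponent unchanged, while deleting the equations at large nodes gives root-exponential convergence.

We have not determined the exact power of the logarithm. The constants in Lemma \ref{test} come from compactness, so the lower bounds are asymptotic and give no numerical value at $n=16$ or $n=32$. They also do not cover other collocation points or the Euclidean adjoint of $A$.

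\begin{thebibliography}{99}
\bibitem{ADDG} M. Aliberti, F. Di Renzo, P. Dimopoulos and D. Gavriel, \emph{A novel framework for spectral density reconstruction via quadrature-based Laplace inversion}, arXiv:2603.00764.
\bibitem{ALS} D. D. Ang, J. Lund and F. Stenger, \emph{Complex variable and regularization methods of inversion of the Laplace transform}, Math. Comp., 53 (1989), 589--608.
\bibitem{BBDS} D. Bianchi, A. Buccini, M. Donatelli and S. Serra-Capizzano, \emph{Iterated fractional Tikhonov regularization}, Inverse Problems, 31 (2015), 055005.
\bibitem{BD} D. Bianchi and M. Donatelli, \emph{On generalized iterated Tikhonov regularization with operator-dependent seminorms}, Electron. Trans. Numer. Anal., 47 (2017), 73--99.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{CV} C. Cunha and F. Viloche, \emph{An iterative method for the numerical inversion of Laplace transforms}, Math. Comp., 64 (1995), 1193--1198.
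\bibitem{ES} C. L. Epstein and J. Schotland, \emph{The bad truth about Laplace's transform}, SIAM Rev., 50 (2008), 504--520.
\bibitem{HS} T. K. Huckle and M. Sedlacek, \emph{Tikhonov--Phillips regularization with operator dependent seminorms}, Numer. Algorithms, 60 (2012), 339--353.
\bibitem{IR} S. W. Indratno and A. G. Ramm, \emph{Inversion of the Laplace transform from the real axis using an adaptive iterative method}, Int. J. Math. Math. Sci. (2009), 898195.
\bibitem{Ka} S. Karlin, \emph{Total Positivity}, Vol. I, Stanford University Press, 1968.
\bibitem{KR} E. Klann and R. Ramlau, \emph{Regularization by fractional filter methods and data smoothing}, Inverse Problems, 24 (2008), 025018.
\bibitem{PW} X. Pang and J. Wang, \emph{A new iterated Tikhonov regularization method for Fredholm integral equation of first kind}, arXiv:2504.00209.
\bibitem{PRC} G. Plonka, Y. Riebe and A. Cuyt, \emph{Approximation by short exponential sums with geometric error decay based on Gauss quadrature}, arXiv:2606.03855.
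\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\bibitem{V} J. M. Varah, \emph{Pitfalls in the numerical solution of linear ill-posed problems}, SIAM J. Sci. Statist. Comput., 4 (1983), 164--176.
\end{thebibliography}

\end{document}
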